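# An Exact Criterion and a Universal Controller for Robust Adaptive Stabilization of Time-Varying Non-Expansive Stochastic Linear Systems with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive stabilization of discrete-time linear systems with bounded inputs, unbounded disturbances, and unknown parameters that vary in time. The state matrices are non-expansive, the input matrices are bounded, and the parameters are exogenous. The disturbances are i.i.d. and mean-zero with an exponential moment. Prior knowledge is any compact convex class of parameter laws that is closed under conditioning, which covers rate bounds, dwell times and hidden Markov models.

We call a class *blind* if it admits a lossless free motion along which the control direction is a martingale difference. One explicit controller, with an arbitrarily small input bound and no knowledge of the class or the disturbance law, bounds an exponential moment of the state on every class that is not blind. The bound survives small state- and input-dependent perturbations that preserve non-expansiveness. If the class is blind and the disturbance is nondegenerate, no bounded-input controller keeps any moment of order above one bounded against such perturbations. We derive thresholds for switching, drifting and random parameters.

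## I. Introduction

Adaptive control (AC) is most needed when the plant keeps changing. Actuator limits and unbounded disturbances make this case hard. A small input buried in strong noise reveals little about the plant, and the parameters may move long before they can be estimated. This raises a basic question: which parameter variations can a bounded input cope with?

For known, constant parameters, bounded controls achieve mean square boundedness of Lyapunov stable, stabilizable systems [1], [2]. Siriya, Zhu, Nešić and Pu treated unknown constant parameters, first for scalar systems [3] and then for reachable systems with $\|A\|\le 1$ [4]. The bound in [4] requires a saturation level that dominates the noise, and it assumes a small-ball excitation condition. Later work verifies excitation and covers nonlinear plants [5] and model predictive control [6]. All of [3]–[6] rely on the convergence of least squares estimates to a fixed parameter.

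Time-varying parameters have mostly been studied without input constraints. Classical sufficient conditions cover slow drift [7] and particular stochastic models [8]. Exact limits on the capability of feedback, in the sense of [9], are much rarer. The closest to our result is due to Xue and Guo [10], with a continuous-time counterpart in [11]. These works characterize adaptive stabilizability of Markov jump systems with finitely many known, distinguishable modes. Extremum seeking handles unknown control directions in continuous time by using a sufficiently fast dither [12], [13]. Such a separation of time scales is unavailable when the parameters can change at every step. We know of no exact criterion for a general class of parameter variations under input constraints.

We give such a criterion for the non-expansive systems of [4], with time-varying parameters that are independent of the noise and of the controller's randomization. Our contributions are threefold.

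Firstly, we identify an obstruction, called blindness, which depends only on the free, noiseless motions of the uncertainty class. We construct one controller that satisfies a high probability stability bound on every class that is not blind. It estimates no model, and the bound is robust to small perturbations that preserve non-expansiveness. Even for constant parameters, it needs neither the large saturation level nor the excitation assumption of [4], and stabilizability replaces reachability.

Secondly, we prove the converse. With nondegenerate noise, no bounded-input controller robustly stabilizes a blind class, even if it is designed for that class. Robust adaptive stabilizability therefore depends on neither the input bound nor the noise level, and knowing the class does not help to achieve it.

Thirdly, we evaluate the criterion in examples. In dimension $n$, it suffices that the parameters rest for $2n$ steps, with bounded gaps, at pairs from a compact stabilizable set. They may be arbitrary in between, and $2n-1$ steps do not suffice in general. We also give a speed limit for drifting, uniformly reachable systems, together with examples that match it within a factor $2\pi$.

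The proofs adapt several known ideas. The direction that we predict is the one used in damping control [14]. The update is projected online gradient descent [15] with a one-point gradient estimate [16]. The certificate for non-blindness follows the duality between arbitrage and martingale measures in model-free finance [17]. Noise is removed by orthogonal polynomials of the probing signal, as in the cross-correlation method of [18]. The final moment bound is a standard drift argument [19].

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $M^\dagger$ for the Moore–Penrose inverse. We set $\hat x=x/|x|$, with $\hat 0=0$. The map $\operatorname{sat}_D$ is the projection onto the ball $\{\|K\|_F\le D\}$. Sequence spaces carry the product topology, and sets of laws carry the weak topology.

## II. Problem Setup

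Consider the system

$$X_{t+1}=\tilde A_tX_t+\tilde B_tU_t+W_t,\qquad t\in\mathbb N_0,\quad X_0=x_0, \tag{1}$$

with $X_t,W_t\in\mathbb R^n$ and $U_t\in\mathbb R^m$. The pair $(\tilde A_t,\tilde B_t)$ equals, or is close to, an unknown nominal parameter $\theta_t=(A_t,B_t)$ in

$$\mathcal P=\{(A,B):\|A\|\le1,\ \|B\|\le b\}.$$

The bound $b>0$ need not be known. We write $\theta=(\theta_t)_{t\in\mathbb N_0}$ and make two assumptions.

**Assumption 1.** The sequence $(W_t)$ is i.i.d., mean-zero and independent of $\theta$, and $\mathbb E e^{a_0|W_0|}<\infty$ for some $a_0>0$. Its covariance is denoted by $\Sigma_W$.

**Assumption 2.** The law of $\theta$ belongs to a nonempty, convex, compact set $\mathfrak M$ of laws on $\mathcal P^{\mathbb N_0}$, called the *uncertainty class*. For all $\mu\in\mathfrak M$ and $t\ge1$, the conditional law of $(\theta_t,\theta_{t+1},\dots)$ given $\theta_0,\dots,\theta_{t-1}$ belongs to $\mathfrak M$ almost surely.

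*Remark 1.* Assumption 2 covers both worst-case and stochastic models. Let $\mathcal S\subseteq\mathcal P^{\mathbb N_0}$ be nonempty, closed, and mapped into itself by the left shift. Then the set $\mathfrak M(\mathcal S)$ of all laws on $\mathcal S$ is an uncertainty class, and it contains each sequence in $\mathcal S$ as a point mass. Another class is obtained by letting $\theta_t$ be a function of a finite Markov chain with arbitrary initial distribution.

A *policy* is a sequence of Borel maps

$$U_t=\pi_t(X_0,\dots,X_t,V_0,\dots,V_t),\qquad |U_t|\le U_{\max},$$

where $(V_t)$ is an i.i.d. randomization sequence independent of $(\theta,W)$.

An *$\epsilon$-perturbation* is a choice of $(\tilde A_t,\tilde B_t)$ as Borel functions of $(\theta_s,V_s,W_s)_{s\le t}$ such that

$$\|\tilde A_t\|\le1,\qquad\|\tilde A_t-A_t\|\le\epsilon,\qquad\|\tilde B_t-B_t\|\le\epsilon. \tag{2}$$

A perturbation may thus depend on current and past states and inputs. It represents a small unmodelled nonlinearity under which the free dynamics still create no energy.

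**Definition 1.** The class $\mathfrak M$ is *robustly stabilizable* if there are a policy and $\epsilon>0$ such that $\sup_t\mathbb E|X_t|^2<\infty$ for every $x_0$, every $\mu\in\mathfrak M$ and every $\epsilon$-perturbation.

Our goal is to determine which classes are robustly stabilizable, and to stabilize all of them with a policy that does not depend on the class.

## III. Method and Main Result

For $|z_0|\le1$, define the free motion and its *control direction* by

$$z_{t+1}=A_tz_t,\qquad g_t=B_t^\top z_{t+1}.$$

The *record* between times $s$ and $t$ is $o_{s,t}=(z_s,g_s,\dots,z_{t-1},g_{t-1},z_t)$, and we write $o_t=o_{0,t}$. The motion is *lossless* if $|z_t|=1$ for all $t$.

When $X_t$ is large and points along a lossless motion,

$$|X_{t+1}|-|X_t|\approx g_t^\top U_t+z_{t+1}^\top W_t.$$

To reduce the norm, the controller must therefore anticipate $g_t$ to some degree.

**Definition 2.** The class $\mathfrak M$ is *blind* if there are $\mu\in\mathfrak M$ and a unit vector $z_0$ such that, $\mu$-almost surely,

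$$|z_t|=1\quad\text{and}\quad\mathbb E_\mu[g_t\mid o_t]=0\qquad\text{for all }t\in\mathbb N_0. \tag{3}$$

The control strategy is given in Algorithm 1.

> **Algorithm 1: Universal Input-Constrained Adaptive Control**
>
> 1. **Inputs:** $U_{\max}>0$ and $J\in\mathbb N\cup\{\infty\}$.
> 2. Set $D=U_{\max}/(24m+1)$, $C=24mD$, $\sigma^2=C^2/(3m)$ and $K_0=0$.
> 3. **For** $t=0,1,\dots$
>    - Form the features $\phi_t$ by (4).
>    - Draw $V_t$ uniformly from $[-C/\sqrt m,C/\sqrt m]^m$.
>    - Apply $U_t$ from (5) and measure $X_{t+1}$.
>    - Compute $K_{t+1}$ by (6).

The quantities in the algorithm are defined as follows. Put

$$Y_t=|X_{t+1}|-|X_t|,\qquad s_t=\sqrt{1+|X_t|},\qquad\omega_t=(\hat X_t,\ \tanh Y_{t-1},\ V_{t-1}/C),$$

with $Y_{-1}=0$, $V_{-1}=0$, and $\omega_t=0$ for $t<0$. Fix an enumeration $f_1,f_2,\dots$ of all monomials, including the constant, in finitely many entries of $(\omega_t,\omega_{t-1},\dots)$. Then

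$$\phi_t=\Big(2^{-j}f_j(\omega_t,\omega_{t-1},\dots)\,\mathbf 1\{j\le\min(J,|X_t|)\}\Big)_{j\ge1}, \tag{4}$$

$$U_t=K_t\phi_t+V_t, \tag{5}$$

$$K_{t+1}=\operatorname{sat}_D\Big(K_t-\frac{Y_tV_t\phi_t^\top}{\sigma^2s_t}\Big). \tag{6}$$

The gain $K_t$ has $m$ rows and finitely many nonzero columns. Since $|\phi_t|\le1$, we have $|U_t|\le D+C=U_{\max}$. We will also use the identities $\mathbb E V_tV_t^\top=\sigma^2I$ and $2DC/\sigma^2=1/4$.

*Remark 2.* For finite $J$, the controller is finite-dimensional and time-invariant. For $J=\infty$, it needs only $n$, $m$ and $U_{\max}$. Its step size decreases with $|X_t|$ and not with time, so it never stops adapting.

The main result consists of a stability bound and its converse.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\mathfrak M$ is not blind. For every $U_{\max}>0$ there are $\epsilon,\alpha,N_1>0$, $\lambda\in(0,1)$ and $J_0\in\mathbb N$ such that Algorithm 1, with any $J_0\le J\le\infty$, satisfies*

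$$\mathbb E e^{\alpha|X_t|}\le N_2(x_0)\lambda^t+N_1,\qquad N_2(x_0)=N_1e^{\alpha\left(|x_0|+D^2\sqrt{1+|x_0|}\right)}, \tag{7}$$

*for all $\mu\in\mathfrak M$, all $\epsilon$-perturbations, all $x_0$ and all $t$. In particular, for each $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\alpha|X_t|\le\ln\big(N_2(x_0)\lambda^t+N_1\big)+\ln(1/\delta).$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\Sigma_W\succ0$, and $(\mu,z_0)$ satisfies (3). Fix any $U_{\max},\epsilon>0$ and $p>1$. Let $\theta$ have law $\mu$, and let $x_0$ be a sufficiently large positive multiple of $z_0$. Then for every policy there is an $\epsilon$-perturbation under which*

$$\sup_t\mathbb E|X_t|^p=\infty.$$

*For $n=1$ no perturbation is needed.*

Thus, when $\Sigma_W\succ0$, **a class is robustly stabilizable if and only if it is not blind, and Algorithm 1 with $J=\infty$ stabilizes every such class.** The bound in Theorem 1 has the shape of [4, Theorem 1] with an additional scale factor $\alpha$. It holds at every time step.

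*Remark 3.* Perturbations cannot be dropped from Theorem 2 in general. Take standard Gaussian noise, $A_t=I_2$, and

$$B_t=\begin{bmatrix}\xi_t&0&0\\0&\xi_{t+1}&1\end{bmatrix},$$

with arbitrary signs $\xi_t$. Independent fair signs and $z_0=(1,0)^\top$ satisfy (3).

Without perturbations, however, the second coordinate leaks the next sign. For small $c>0$, use $U^{(2)}_t=c$ and $U^{(3)}_t=-2c\operatorname{sign}X^{(2)}_t$. Then $\xi'_t=\operatorname{sign}(c\xi_t+W^{(2)}_{t-1})$ is known at time $t\ge1$. With $U^{(1)}_t=-c\,\xi'_t\operatorname{sign}X^{(1)}_t$, both coordinates have a uniform drift towards zero, and their moments stay bounded.

## IV. Proof of Main Result

Section IV-A turns non-blindness into a predictor of $g_t$ that can be evaluated from noisy closed-loop data. Section IV-B compares Algorithm 1 with this predictor and proves Theorem 1. Section IV-C proves Theorem 2. The proofs of Lemmas 1–3 are in the supplementary materials.

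### A. Prediction Bound

We use the following case of Sion's theorem [20]. Let $\mathcal X$ be a compact convex set and $\mathcal Y$ a convex set, each in a topological vector space. If $F:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous and affine in each variable separately, then $\min_{\mathcal X}\sup_{\mathcal Y}F=\sup_{\mathcal Y}\min_{\mathcal X}F$.

**Proposition 1.** *Suppose Assumption 2 holds. The class $\mathfrak M$ is not blind if and only if there are $N\in\mathbb N$, $\eta\ge0$ and $\mathbb R^m$-valued polynomials $P_0,\dots,P_{N-1}$ such that*

$$\mathbb E_\mu\Big[\sum_{t=0}^{N-1}P_t(o_t)^\top g_t+\eta(1-|z_N|)\Big]\ge1\qquad\text{for all }\mu\in\mathfrak M,\ |z_0|\le1. \tag{8}$$

*Proof.* Under (3) the left side of (8) is zero, so (8) excludes blindness.

Conversely, suppose $\mathfrak M$ is not blind, and fix $z_0$ with $|z_0|\le1$. Consider the convex cone of finite sums

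$$F=\sum_t\big[P_t(o_t)^\top g_t+\eta_t(1-|z_t|)\big],$$

with polynomial $P_t$ and $\eta_t\ge0$. These are continuous functions of $\theta$.

Suppose that $\min_\mu\mathbb E_\mu F\le0$ for every such $F$. Sion's theorem then gives one $\mu\in\mathfrak M$ with $\mathbb E_\mu F\le0$ for all $F$. This forces $|z_t|=1$ almost surely, and $\mathbb E_\mu[P_t(o_t)^\top g_t]=0$ for every polynomial $P_t$. Records lie in a compact set, so the Stone–Weierstrass theorem yields (3), a contradiction.

After scaling, some $F$ therefore satisfies $\min_\mu\mathbb E_\mu F\ge3$. As a function of $(z_0,\theta)$, this $F$ is uniformly continuous. Hence the minimum is at least $2$ on a neighbourhood of $z_0$.

Cover the closed unit ball by finitely many such neighbourhoods, with associated data $(P^i_t,\eta^i_t)$, and take a subordinate partition of unity $(\psi_i)$. Choose $N$ larger than every time index used, and put

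$$\eta=\max_i\sum_t\eta^i_t,\qquad P_t(o_t)=\sum_i\psi_i(z_0)P^i_t(o_t).$$

Since $|z_t|$ is nonincreasing, these continuous maps satisfy (8) with right side $2$. Approximating each of them by a polynomial, uniformly within $1/(Nb)$, completes the proof. ∎

We next remove the dependence of the predictor on time. Given (8) and $T\ge2N$, define

$$P(o_{k-N,k})=\sum_{j=0}^{N-1}P_j(o_{k-j,k}),\qquad\Psi_T(z_0,\theta)=\sum_{k=N}^{T-1}P(o_{k-N,k})^\top g_k+\eta T(1-|z_T|).$$

Group the terms $P_j(o_{k-j,k})^\top g_k$ by their starting time $i=k-j$. Each $i$ with $N\le i\le T-N$ gives a complete copy of the sum in (8), and $1-|z_{i+N}|\le1-|z_T|$. By Assumption 2, (8) applies to this copy conditionally on $\theta_0,\dots,\theta_{i-1}$. The remaining $N(N-1)$ terms are bounded. Hence there is $c_1$, independent of $T$, such that

$$\mathbb E_\mu\Psi_T(z_0,\theta)\ge T-c_1\qquad\text{for all }\mu\in\mathfrak M,\ |z_0|\le1. \tag{9}$$

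The controller never observes $g_t$. The next lemma shows that it can still evaluate $P$ on average, whatever feedback it was applying.

**Lemma 1.** *Suppose Assumption 1 holds, and let $(V_i)$ be as in Algorithm 1. For each polynomial $P$ there is a polynomial $Q$ with the following property.*

*Let $z_0,\dots,z_N$ and $g_0,\dots,g_{N-1}$ be deterministic, with $|z_i|\le1$ and $|g_i|\le b$. Let $(\mathcal G_i)$ be a filtration such that $(V_i,W_i)$ is $\mathcal G_{i+1}$-measurable and independent of $\mathcal G_i$. Let $\bar U_i$ be $\mathcal G_i$-measurable with $|\bar U_i|\le D$, and put*

$$Y_i^\circ=g_i^\top(\bar U_i+V_i)+z_{i+1}^\top W_i. \tag{10}$$

*Then*

$$\Big|\mathbb E\,Q\big((z_i)_{i\le N},(\tanh Y_i^\circ)_{i<N},(V_i)_{i<N}\big)-P(z_0,g_0,\dots,z_N)\Big|\le\frac1{2b}.$$

The idea is that the part of $(Y_i^\circ)^k$ of top degree in $V_i$ is $(g_i^\top V_i)^k$. This part involves neither the disturbance nor the feedback, and an orthogonal polynomial in $V_i$ extracts it.

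### B. Stability Bound

Throughout this subsection, Algorithm 1 is applied and $\epsilon\le1$. Fix a comparison gain $K^*$ with $\|K^*\|_F\le D$. Our Lyapunov function is

$$L_t=|X_t|+\frac{s_t}2\|K_t-K^*\|_F^2.$$

Write $\bar U_t=K_t\phi_t$ and $U_t^*=K^*\phi_t$, and define

$$d_t=|X_t|-|\tilde A_tX_t|,\qquad I_t=|X_{t+1}|-|\tilde A_tX_t|,$$

$$a_t=\frac{V_t^\top(\bar U_t-U_t^*)}{\sigma^2},\qquad H_t=1+(b+1)U_{\max}+|W_t|.$$

Then $Y_t=I_t-d_t$, with $d_t\ge0$, $|I_t|\le H_t$ and $|a_t|\le1/4$.

The dissipation $d_t$ may be very large and may depend on $V_t$, so it can corrupt the update (6). The next lemma shows that this harm is always smaller than the benefit of the dissipation.

**Lemma 2.** *There is $c_2>0$, depending only on $m$ and $U_{\max}$, such that for every $M>0$,*

$$L_{t+1}-L_t\le Z_t:=(1-a_t)I_t-\tfrac12\min(d_t,M)+c_2H_t\min(1,H_t/s_t). \tag{11}$$

Now suppose that $\mathfrak M$ is not blind. We choose the constants in the following order.

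1. Take $N$, $P$ and $c_1$ from Section IV-A, and $Q$ from Lemma 1. Let $\Lambda$ be a Lipschitz constant of $Q$ in each argument, on the compact range of its arguments.
2. For $t\ge N$, let $Q_t$ be the value of $Q$ at $(\hat X_i)_{t-N\le i\le t}$, $(\tanh Y_i)_{t-N\le i<t}$ and $(V_i)_{t-N\le i<t}$. It is a fixed linear combination of finitely many monomials $f_1,\dots,f_{J_0}$. So there is a fixed $K^\circ$, with finitely many nonzero columns, such that $Q_t=K^\circ\phi_t$ whenever $\min(J,|X_t|)\ge J_0$.
3. Choose $\gamma>0$ with $\gamma\|K^\circ\|_F\le D$ and $\gamma b\Lambda N\le1/2$. Put $K^*=-\gamma K^\circ$ and $c_3=Nb\|K^\circ\|_F$.
4. Choose an integer $T\ge2N$ with $T/2\ge c_1+c_3+2$.
5. Choose $M\ge2$ with $M/2\ge(2+c_2)T\,\mathbb EH_0+\gamma\max|\Psi_T|$.

Let $\mathcal F_t=\sigma(\theta_s,V_s,W_s:s<t)$.

**Proposition 2.** *Under the hypotheses of Theorem 1, there are $R>0$ and $\epsilon\in(0,1]$ such that*

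$$\mathbb E\Big[\sum_{k=t}^{t+T-1}Z_k\Bigm|\mathcal F_t\Big]\le-\gamma\qquad\text{on }\{|X_t|\ge R\}, \tag{12}$$

*for all $t$, $x_0$, $J\ge J_0$, $\mu\in\mathfrak M$ and all $\epsilon$-perturbations.*

*Proof.* Condition on $\mathcal F_t$ and on the whole sequence $\theta$, and relabel time $t$ as $0$. The current state and gain, the past observations and $\theta$ are now deterministic. The variables $(V_k,W_k)_{0\le k<T}$ keep their law, and the perturbations are causal functions of them. Call any such set of data, together with a value $J\ge J_0$, a *configuration*.

We claim that, for large $R$ and small $\epsilon$, every configuration with $|X_0|\ge R$ satisfies

$$\mathbb E\sum_{k<T}Z_k\le\gamma\big(-\Psi_T(\hat X_0,\theta)+T/2+c_3+1\big). \tag{13}$$

This implies (12). Indeed, by independence and Assumption 2, the law of the future parameters given $\mathcal F_t$ lies in $\mathfrak M$. Averaging (13) over this law and using (9) gives at most $\gamma(-T/2+c_1+c_3+1)\le-\gamma$.

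Suppose the claim is false. Then there is a sequence of configurations violating (13), with $r=|X_0|\to\infty$ and $\epsilon\to0$. Realize all of them on the same variables $(V_k,W_k)_{k<T}$. By compactness, we may assume that $\hat X_0$ and $\theta_0,\dots,\theta_{T-1}$ converge.

Let $z_k,g_k$ be the deterministic record generated by these limits, and let $\Psi$ be the limit of $\Psi_T(\hat X_0,\theta)$. For every outcome, (1) gives $X_k/r\to z_k$ for $k\le T$. We obtain a contradiction by showing that

$$\limsup\ \mathbb E\sum_{k<T}Z_k\le\gamma(-\Psi+T/2+c_3). \tag{14}$$

*Case 1: $|z_T|<1$.* For some $k<T$ we have $d_k/r\to|z_k|-|z_{k+1}|>0$, so $\mathbb E\min(d_k,M)\to M$. Moreover, $Z_i\le(2+c_2)H_i-\frac12\min(d_i,M)$ for every $i$. The left side of (14) is therefore at most

$$(2+c_2)T\,\mathbb EH_0-M/2\le-\gamma\Psi.$$

*Case 2: $|z_T|=1$.* Now $|z_k|=1$ for all $k\le T$. For every outcome, $s_k\to\infty$ and $\hat X_k\to z_k$.

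Define $Y_k^\circ$ by (10), using the limiting record and the configuration's own $\bar U_k$. Apply the inequality

$$0\le|y+e|-|y|-\hat y^\top e\le\frac{|e|^2}{2|y|}$$

with $y=\tilde A_kX_k$ and $e=\tilde B_kU_k+W_k$. It gives $I_k-Y_k^\circ\to0$ for every outcome. Since $|I_k|,|Y_k^\circ|\le H_k$, dominated convergence yields

$$\mathbb EZ_k=\mathbb E[(1-a_k)Y_k^\circ]-\tfrac12\mathbb E\min(d_k,M)+o(1).$$

Given $(V_i,W_i)_{i<k}$, the mean of $Y_k^\circ$ is $g_k^\top\bar U_k$, and the mean of $a_kY_k^\circ$ is $g_k^\top(\bar U_k-U_k^*)$. The applied feedback cancels, leaving

$$\mathbb EZ_k=g_k^\top\mathbb EU_k^*-\tfrac12\mathbb E\min(d_k,M)+o(1). \tag{15}$$

The terms $g_k^\top\mathbb EU_k^*$ with $k<N$ sum to at most $\gamma c_3$. For $k\ge N$ and each outcome, $U_k^*=-\gamma Q_k$ eventually along the sequence, and both sides are uniformly bounded. Also,

$$|\tanh Y_i-\tanh Y_i^\circ|\le\min(d_i,2)+|I_i-Y_i^\circ|.$$

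Lemma 1 and the Lipschitz bound on $Q$ now give

$$g_k^\top\mathbb EU_k^*\le-\gamma P(o_{k-N,k})^\top g_k+\frac\gamma2+\gamma b\Lambda\sum_{i=k-N}^{k-1}\mathbb E\min(d_i,2)+o(1).$$

Sum this over $N\le k<T$. Since $|z_T|=1$, the first terms add up to $-\gamma\Psi$. Each $d_i$ occurs at most $N$ times. Because $\gamma b\Lambda N\le1/2$ and $M\ge2$, these terms are absorbed by the dissipation terms in (15). This proves (14). ∎

*Proof of Theorem 1.* Let

$$S=\sum_{k=t}^{t+T-1}Z_k,\qquad\bar H=(2+c_2+M)\sum_{k=t}^{t+T-1}H_k.$$

Then $L_{t+T}-L_t\le S$ and $|S|\le\bar H$. The variable $\bar H$ is independent of $\mathcal F_t$ and has an exponential moment. Choose $\alpha\in(0,1/\gamma)$ so small that

$$c_4:=\mathbb Ee^{\alpha\bar H}<\infty,\qquad\alpha\,\mathbb E[\bar H^2e^{\alpha\bar H}]\le\gamma.$$

Since $e^x\le1+x+x^2e^{|x|}/2$, Proposition 2 gives

$$\mathbb E[e^{\alpha S}\mid\mathcal F_t]\le1-\alpha\gamma/2=:\lambda^T\qquad\text{on }\{|X_t|\ge R\}.$$

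On the complementary event, $L_t\le R':=R+2D^2\sqrt{1+R}$. Hence

$$\mathbb Ee^{\alpha L_{t+T}}\le\lambda^T\,\mathbb Ee^{\alpha L_t}+c_4e^{\alpha R'}.$$

For $t<T$ we have $\mathbb Ee^{\alpha L_t}\le c_4e^{\alpha L_0}$. Iterating gives

$$\mathbb Ee^{\alpha L_t}\le c_4\lambda^{t-T}e^{\alpha L_0}+\frac{c_4e^{\alpha R'}}{1-\lambda^T}.$$

Finally, $|X_t|\le L_t$ and $L_0\le|x_0|+D^2\sqrt{1+|x_0|}$, which proves (7). Markov's inequality gives the high probability bound. ∎

### C. Converse

The state may reveal more about the parameters than the record does, as Remark 3 shows. Far from the origin, two small rotations and a small change of $B$ erase this extra information.

**Lemma 3.** *Let $\epsilon\in(0,1]$, $(A,B)\in\mathcal P$ and $|u|\le U_{\max}$. Suppose $z$ and $z'=Az$ are unit vectors, $|\hat x-z|\le\epsilon/2$, and $|x|\ge R_0:=(3b+b^2)U_{\max}/\epsilon$. Then there is a pair $(\tilde A,\tilde B)$, Borel in these data and satisfying (2), such that*

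$$\tilde Ax+\tilde Bu=\big(|x|+z'^\top Bu\big)z'.$$

*For $n=1$ this pair is $(A,B)$.*

*Proof of Theorem 2.* We may assume $\epsilon\le1$ and $p\le2$. Fix $q\in(1,p)$. Let $R\ge R_0$ be large, as specified below, and let $x_0=|x_0|z_0$ with $|x_0|>R$.

Given a policy, define an auxiliary process by $X_0'=x_0$ and

$$U_t'=\pi_t(X_0',\dots,X_t',V_0,\dots,V_t),\qquad X_{t+1}'=\big(|X_t'|+g_t^\top U_t'\big)z_{t+1}+W_t.$$

Let $\tau$ be the first time at which $|X_t'|\le R$ or $|\hat X_t'-z_t|>\epsilon/2$. Use the perturbation of Lemma 3 for $t<\tau$, and the nominal parameters afterwards. Then $X_t=X_t'$ for all $t\le\tau$, almost surely.

The variables $X_t'$, $U_t'$ and the event $\{t<\tau\}$ are measurable with respect to

$$\mathcal G_t=\sigma(o_t,V_0,\dots,V_t,W_0,\dots,W_{t-1}).$$

By independence and (3), $\mathbb E[g_t\mid\mathcal G_t]=0$.

On $\{t<\tau\}$, write $r=|X_t'|$, $r_+=r+g_t^\top U_t'$ and $w=z_{t+1}^\top W_t$. Then $r_+\in[r/2,2r]$ and $\mathbb E[r_+\mid\mathcal G_t]=r$. Convexity and Taylor's formula give

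$$|X_{t+1}'|^q\ge|r_++w|^q\ge r_+^q+qr_+^{q-1}w+\tfrac{q(q-1)}2(3r)^{q-2}w^2\,\mathbf 1\{|W_t|\le r/4\}.$$

For large $R$, we have $\mathbb E[W_tW_t^\top\mathbf 1\{|W_t|\le r/4\}]\succeq\Sigma_W/2$ whenever $r\ge R$. Integrate first over $W_t$, and then apply Jensen's inequality to $r_+^q$. This yields

$$\mathbb E[|X_{t+1}'|^q\mid\mathcal G_t]\ge r^q+2c\,r^{q-2}, \tag{16}$$

where $c>0$ depends only on $q$ and $\Sigma_W$.

Let $\mathcal E$ be the event $|\hat X_{t+1}'-z_{t+1}|>\epsilon/2$. We have $|\hat X_{t+1}'-z_{t+1}|\le2|W_t|/r_+$. So on $\mathcal E$, both $|W_t|>\epsilon r/8$ and $|X_{t+1}'|\le17|W_t|/\epsilon$ hold. By Assumption 1, after increasing $R$,

$$\mathbb E[|X_{t+1}'|^q\mathbf 1_{\mathcal E}\mid\mathcal G_t]\le c\,r^{q-2}. \tag{17}$$

None of the requirements on $R$ depends on the policy.

Define $S_t=(|X_t'|^q-R^q)\mathbf 1\{t<\tau\}$. On $\{t<\tau\}$,

$$S_{t+1}\ge|X_{t+1}'|^q-R^q-|X_{t+1}'|^q\mathbf 1_{\mathcal E}.$$

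Combining this with (16) and (17) gives

$$\mathbb ES_{t+1}\ge\mathbb ES_t+c\,\mathbb E\big[|X_t|^{q-2}\mathbf 1\{t<\tau\}\big]. \tag{18}$$

Suppose that $\sup_t\mathbb E|X_t|^p<\infty$. Then $\mathbb ES_t$ is bounded, so $\sum_{t<\tau}|X_t|^{q-2}<\infty$ almost surely. As $q<2$, it follows that $|X_t|\to\infty$ on $\{\tau=\infty\}$. By Fatou's lemma, this event has probability zero. Hölder's inequality now gives

$$\mathbb ES_t\le(\mathbb E|X_t|^p)^{q/p}\,\mathbb P(\tau>t)^{1-q/p}\to0.$$

This contradicts (18), which gives $\mathbb ES_t\ge S_0>0$. ∎

## V. Examples

For worst-case classes, the criterion reduces to a guessing game with no noise and no probabilities. One correct guess is enough to win it.

**Corollary 1.** *Let $\mathcal S$ be as in Remark 1. Then $\mathfrak M(\mathcal S)$ is not blind if and only if there are $N$ and Borel maps $h_0,\dots,h_{N-1}$ such that every lossless motion of every $\theta\in\mathcal S$ has $h_t(o_t)^\top g_t>0$ for at least one $t<N$.*

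*Proof.* If the class is not blind, apply (8) to point masses and take $h_t=P_t$.

Conversely, suppose (3) holds, and let $h_t$ be any Borel maps. Let $\mathcal E_t\in\sigma(o_t)$ be the event that $h_s(o_s)^\top g_s\le0$ for all $s<t$. Since $\mathbb E_\mu[\mathbf 1_{\mathcal E_t}\hat h_t^\top g_t]=0$, the inequality $\mu(\mathcal E_t)>0$ implies $\mu(\mathcal E_{t+1})>0$. Hence $\mu(\mathcal E_N)>0$, and some lossless motion defeats all $N$ guesses. ∎

We apply the criterion to three families. The proofs are in the supplementary materials.

**1) Parameters that occasionally rest.** Let $\mathcal K\subset\mathcal P$ be a nonempty compact set of stabilizable pairs, and let $\Delta\le\bar\Delta$ be positive integers. Let $\mathcal S$ consist of the sequences in which every $\bar\Delta$ consecutive times contain $\Delta$ consecutive times where $\theta_t$ is constant and in $\mathcal K$.

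**Corollary 2.** *If $\Delta\ge2n$, then $\mathfrak M(\mathcal S)$ is not blind, for every $\mathcal K$ and $\bar\Delta$. For every $n$ and $\Delta=2n-1$, it is blind for some finite set $\mathcal K$ of reachable pairs, with $b=1$ and $\bar\Delta=2\Delta-1$.*

The parameters may thus be arbitrary for all but a tiny fraction of the time. The controller is not told when they rest, and $2n$ noisy samples may be far too few to estimate $B$. Constant stabilizable pairs with $\|A\|\le1$ are a special case.

**2) Drifting parameters.** Let

$$\mathcal R_t=[B_{t+\kappa-1},\ A_{t+\kappa-1}B_{t+\kappa-2},\ \dots,\ A_{t+\kappa-1}\cdots A_{t+1}B_t]$$

be the $\kappa$-step reachability matrix. For $\beta>0$, let $\mathcal S_\rho$ be the set of sequences, assumed nonempty, that satisfy

$$\mathcal R_t\mathcal R_t^\top\succeq\beta^2I,\qquad b\|A_{t+1}-A_t\|+\|B_{t+1}-B_t\|\le\rho\qquad\text{for all }t.$$

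**Corollary 3.** *If $\rho<\beta^2/(2b\kappa m)$, then $\mathfrak M(\mathcal S_\rho)$ is not blind. For every $\kappa$ and every even $m$, with $n=\kappa m/2$ and $b=\beta=1$, it is blind when $\rho\ge\pi/(\kappa m)$.*

The permitted speed does not shrink as $U_{\max}\to0$ or as the noise grows.

**3) Weakly correlated random parameters.** Let $m\ge n$, $0<\beta\le b$ and $|\chi|\le1$. Let $\mathfrak M_\chi$ be the set of laws under which $A_t$ is an unknown constant and, for all $t$,

$$\mathbb E[B_{t+1}\mid\theta_0,\dots,\theta_t]=\chi B_t,\qquad\mathbb E[B_{t+1}B_{t+1}^\top\mid\theta_0,\dots,\theta_t]\succeq\beta^2I.$$

**Corollary 4.** *The set $\mathfrak M_\chi$ is an uncertainty class, and it is blind if and only if $\chi=0$.*

Any nonzero correlation is therefore enough, even if its size and sign are unknown.

## VI. Conclusion

For non-expansive linear systems with bounded inputs, exogenous parameters and nondegenerate noise, robust adaptive stabilization has exactly one obstruction. It is a lossless motion whose control direction has zero mean given its record. Whenever this obstruction is absent, the same gradient controller gives a high probability stability bound.

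Several questions remain. The constants in Theorem 1 come from compactness and may be very poor, so explicit rates for particular classes would be useful. The controller uses the Euclidean norm as a known energy, and we have not treated an unknown energy or polynomially unstable plants. Finally, Remark 3 shows that stabilizability without any robustness requirement obeys a different criterion.

## References

[1] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem, and J. Lygeros, "Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[2] D. Chatterjee, F. Ramponi, P. Hokayem, and J. Lygeros, "On mean square boundedness of stochastic linear systems with bounded controls," *Syst. Control Lett.*, vol. 61, 2012.

[3] S. Siriya, J. Zhu, D. Nešić, and Y. Pu, "Learning-based adaptive control for stochastic linear systems with input constraints," arXiv:2209.07040, 2022.

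[4] S. Siriya, J. Zhu, D. Nešić, and Y. Pu, "Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints," arXiv:2304.00569, 2023.

[5] S. Siriya, J. Zhu, D. Nešić, and Y. Pu, "A framework for adaptive stabilisation of nonlinear stochastic systems," arXiv:2511.17436, 2025.

[6] C. Lei, S. Siriya, D. Nešić, and Y. Pu, "Non-asymptotic bounds of learning-based linear MPC with input constraints and unbounded stochastic noise," arXiv:2607.13513, 2026.

[7] R. H. Middleton and G. C. Goodwin, "Adaptive control of time-varying linear systems," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[8] S. P. Meyn and P. E. Caines, "A new approach to stochastic adaptive control," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[9] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?," *IEEE Trans. Autom. Control*, vol. 45, 2000.

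[10] F. Xue and L. Guo, "Necessary and sufficient conditions for adaptive stabilizability of jump linear systems," *Commun. Inf. Syst.*, vol. 1, 2001.

[11] Z. Guo, "Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems," arXiv:2610.34197, 2026.

[12] A. Scheinker and M. Krstić, "Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[13] M. Guay, S. Wang, E. Z. Cao, and S. Damjanovic, "Dual-mode extremum seeking for a class of unknown controlled diffusions," arXiv:2611.18923, 2026.

[14] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, vol. 28, 1978.

[15] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[16] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005.

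[17] B. Acciaio, M. Beiglböck, F. Penkner, and W. Schachermayer, "A model-free version of the fundamental theorem of asset pricing and the super-replication theorem," *Math. Finance*, vol. 26, 2016.

[18] Y. W. Lee and M. Schetzen, "Measurement of the Wiener kernels of a non-linear system by cross-correlation," *Int. J. Control*, vol. 2, 1965.

[19] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[20] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

## Supplementary Materials

### A. Proofs of the Supporting Lemmas

*Proof of Lemma 1.* Let $\nu\in\mathbb N_0^m$ be a multi-index of total degree $k$. Since $V_0$ has a density, $\mathbb E[f(V_0)f'(V_0)]$ defines an inner product on the polynomials $f,f'$ of degree at most $k$. Let the polynomial $\ell_\nu$ represent the functional $f\mapsto\partial^\nu f(0)/k!$ in this inner product. Then

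$$\mathbb E\big[(c+g^\top V_0)^k\ell_\nu(V_0)\big]=g^\nu\qquad\text{for all }c\in\mathbb R,\ g\in\mathbb R^m. \tag{19}$$

In each monomial of $P$, replace the factor $g_i^\nu$ by $y_i^k\ell_\nu(v_i)$, for every $i$. Call the resulting polynomial $\tilde Q(z,y,v)$.

Given $\mathcal G_i$ and $W_i$, the variable $Y_i^\circ$ has the form $c+g_i^\top V_i$, and $V_i$ keeps its law. All factors with a smaller index are then fixed. Applying (19) successively for $i=N-1,\dots,0$ gives

$$\mathbb E\,\tilde Q(z,Y^\circ,V)=P(z_0,g_0,\dots,z_N).$$

We have $|Y_i^\circ|\le bU_{\max}+|W_i|$, and this bound has moments of all orders. So, for large $\bar y$, clipping each $y_i$ to $[-\bar y,\bar y]$ changes the expectation by at most $1/(4b)$, uniformly in $z$, $g$ and $\bar U$.

The clipped function extends to a continuous function of $(z,\tanh y,v)$ on a compact set. Take for $Q$ a polynomial that approximates it uniformly within $1/(4b)$. ∎

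*Proof of Lemma 2.* Put

$$G_t=\frac{Y_tV_t\phi_t^\top}{\sigma^2s_t},\qquad\Gamma=\frac{s_t}2\big(\|K_{t+1}-K^*\|_F^2-\|K_t-K^*\|_F^2\big).$$

The projection $\operatorname{sat}_D$ is non-expansive and fixes $K^*$ and $K_t$. Hence

$$\|K_{t+1}-K^*\|_F\le\|K_t-G_t-K^*\|_F,\qquad\|K_{t+1}-K_t\|_F\le\|G_t\|_F.$$

These two inequalities give, respectively,

$$\Gamma\le-a_tY_t+\frac{C^2Y_t^2}{2\sigma^4s_t},\qquad\Gamma\le2Ds_t\|G_t\|_F\le\frac{|Y_t|}4. \tag{20}$$

By concavity, $s_{t+1}-s_t\le Y_t/(2s_t)\le H_t/(2s_t)$. Therefore

$$L_{t+1}-L_t\le Y_t+\Gamma+D^2H_t/s_t.$$

As $H_t,s_t\ge1$, the last term is at most $D^2H_t\min(1,H_t/s_t)$.

*Case 1: $d_t>2H_t$.* Then $Y_t<0$, and the second bound in (20) gives

$$Y_t+\Gamma\le\tfrac34(I_t-d_t)\le(1-a_t)I_t+\tfrac12H_t-\tfrac34d_t\le(1-a_t)I_t-\tfrac12d_t.$$

*Case 2: $d_t\le2H_t$.* Then $|Y_t|\le3H_t$. Write $Y_t+\Gamma=(1-a_t)Y_t+(\Gamma+a_tY_t)$. Using both bounds in (20),

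$$Y_t+\Gamma\le(1-a_t)I_t-\tfrac34d_t+\min\Big(\frac{3H_t}2,\ \frac{9C^2H_t^2}{2\sigma^4s_t}\Big).$$

In both cases (11) holds with $c_2=D^2+\max\{3/2,\ 9C^2/(2\sigma^4)\}$. ∎

*Proof of Lemma 3.* Put

$$r=|x|,\qquad y=(I-z'z'^\top)Bu,\qquad r'=\sqrt{r^2-|y|^2},\qquad\zeta=\frac{r'z'-y}r.$$

Then $\zeta$ is a unit vector and $0\le r-r'\le|y|^2/r$. Hence $|\zeta-z'|\le\sqrt2\,|y|/r\le\epsilon/2$.

For unit vectors $v,v'$ at distance at most $1/2$, let $O(v,v')$ be the rotation in their plane that takes $v$ to $v'$. Let it be the identity if $v=v'$. Then $\|O(v,v')-I\|=|v-v'|$. Define

$$\tilde A=O(z',\zeta)\,A\,O(\hat x,z),\qquad\tilde B=B+(r-r')\frac{z'u^\top}{|u|^2},$$

with $\tilde B=B$ if $u=0$. We have $\|\tilde A\|\le1$, $\|\tilde A-A\|\le\epsilon$, and $\|\tilde B-B\|\le b^2|u|/r\le\epsilon$. Moreover,

$$\tilde Ax+\tilde Bu=(r'z'-y)+Bu+(r-r')z'=(r+z'^\top Bu)z'.$$

For $n=1$, we have $y=0$ and $\hat x=z$, so $(\tilde A,\tilde B)=(A,B)$. ∎

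### B. Proofs for the Examples

If $\|A\|\le1$ and $|Az|=|z|$, then $A^\top Az=z$, because $I-A^\top A\succeq0$. This has the following consequence.

**Lemma 4.** *Suppose $\|A\|\le1$ and $|A^nz|=|z|$. Then $A$ and $A^\top$ map $\mathcal Z=\operatorname{span}\{A^kz:k\ge0\}$ isometrically onto itself, and any $n$ consecutive vectors $A^kz$ span $\mathcal Z$.*

*Proof.* By the Cayley–Hamilton theorem, $z,\dots,A^{n-1}z$ span $\mathcal Z$. Each of these vectors is fixed by $A^\top A$. Thus $A$ is an isometry of $\mathcal Z$ onto itself, with inverse $A^\top$. Applying powers of $A$ to the spanning set gives the last claim. ∎

Below, $e_i$ denotes the standard basis of $\mathbb R^n$ with indices modulo $n$. The *cyclic shift* is the matrix with $Ae_i=e_{i+1}$.

*Proof of Corollary 2.* The set $\mathcal S$ is closed and shift-invariant. Suppose $\Delta\ge2n$. In Corollary 1 take $N=\bar\Delta$, $h_t=0$ for $t<n$, and

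$$h_t=[g_{t-1},\dots,g_{t-n}]\,[z_{t-1},\dots,z_{t-n}]^\dagger z_t\qquad\text{for }t\ge n.$$

Consider a lossless motion. There is $s$ with $s+2n\le\bar\Delta$ such that $\theta_t=(A,B)\in\mathcal K$ for $s\le t<s+2n$. Apply Lemma 4 to $z_s$. For $s+n\le t<s+2n$, the vector $z_t$ lies in the span of its $n$ predecessors. Hence $h_t=B^\top Az_t=g_t$.

If these $n$ vectors $g_t$ all vanished, then $B^\top$ would vanish on $\mathcal Z$. The complexification of $\mathcal Z$ contains an eigenvector of $A^\top$ whose eigenvalue has modulus one, so this would contradict stabilizability. Thus some $t$ has $h_t^\top g_t=|g_t|^2>0$.

Now let $\Delta=2n-1$. Take $A_t$ to be the cyclic shift and $z_0=e_0$. On the block $i\Delta\le t<(i+1)\Delta$, set $B_t=\xi_ie_{i\Delta}$, with independent fair signs $\xi_i$. All these pairs are reachable. Within the block, $g_t=\xi_i$ at the single time $t=i\Delta+n-1$, and $g_t=0$ at all other times. Thus (3) holds. ∎

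*Proof of Corollary 3.* The set $\mathcal S_\rho$ is closed and shift-invariant. Suppose (3) holds. Along a lossless motion $A_s^\top z_{s+1}=z_s$, so

$$\sum_{s=t}^{t+\kappa-1}|g_s|^2=|\mathcal R_t^\top z_{t+\kappa}|^2\ge\beta^2.$$

Put $F_t=B_t^\top A_t$. Then $g_t=F_tz_t$, $\|F_t\|\le b$ and $\|F_{t+1}-F_t\|\le\rho$. Define

$$\bar F_t=\mathbb E[F_t\mid o_t],\qquad\bar F_t^+=\mathbb E[F_t\mid o_{t+1}].$$

We have $\bar F_tz_t=0$ and $\bar F_t^+z_t=g_t$. By orthogonality,

$$\mathbb E\|\bar F_t^+\|_F^2=\mathbb E\|\bar F_t\|_F^2+\mathbb E\|\bar F_t^+-\bar F_t\|_F^2\ge\mathbb E\|\bar F_t\|_F^2+\mathbb E|g_t|^2.$$

These matrices have $m$ rows, and $\|\bar F_{t+1}-\bar F_t^+\|\le\rho$. Hence

$$\|\bar F_{t+1}\|_F^2\ge\|\bar F_t^+\|_F^2-2mb\rho.$$

So $\mathbb E\|\bar F_t\|_F^2$ grows by at least $\beta^2-2\kappa mb\rho$ every $\kappa$ steps. It is bounded by $mb^2$, which forces $\rho\ge\beta^2/(2b\kappa m)$.

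For the second claim, write $m=2k$ and $n=\kappa k$. Take $A_t$ to be the cyclic shift, $z_0=e_{-1}$, and

$$B_t=\sum_{j=0}^{k-1}e_{\kappa j}\,v_j(t)^\top,$$

where $v_j(t)$ is a unit vector in the $j$-th of $k$ mutually orthogonal planes in $\mathbb R^m$. Start $v_j$ at a fixed vector at time $\kappa j-n$. Over each successive period of $n$ steps, turn it at constant speed through $\pm\pi/2$, with independent fair signs.

Then $\|B_t\|=1$, $\mathcal R_t\mathcal R_t^\top=I$, and

$$\|B_{t+1}-B_t\|\le\frac{\pi}{2n}=\frac{\pi}{\kappa m}.$$

We have $g_t=v_j(t)$ if $t\equiv\kappa j\pmod n$, and $g_t=0$ if there is no such $j$. Each nonzero $g_t$ carries a fair sign that is independent of $o_t$, so (3) holds. ∎

*Proof of Corollary 4.* When tested against nonnegative continuous functions of the past, the defining conditions become closed and convex conditions on the law. They are preserved by conditioning on an initial segment and shifting.

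The class is nonempty. It contains the law with $A_t=I$ and $B_t=\xi_t\beta[I\ \ 0]$, where $(\xi_t)$ is a stationary symmetric Markov chain of signs with correlation $\chi$. For $\chi=0$, this law satisfies (3).

Now suppose $\chi\ne0$ and (3) holds. Lemma 4 applies to $z_0$ almost surely. The record $o_n$ determines a linear relation expressing $z_n$ through $z_0,\dots,z_{n-1}$. Since $A_t$ is constant, $o_n$ therefore determines every later $z_t$.

Put $\bar B=\mathbb E[B_n\mid o_{n+1}]$. The record $o_{n+1}$ is a function of $\theta_0,\dots,\theta_n$, so for every $k\ge1$,

$$0=\mathbb E[g_{n+k}\mid o_{n+1}]=\chi^k\bar B^\top z_{n+k+1}.$$

The vectors $z_{n+k+1}$ span $\mathcal Z$, which contains $z_{n+1}$. Hence

$$g_n=\mathbb E[g_n\mid o_{n+1}]=\bar B^\top z_{n+1}=0.$$

But $z_{n+1}$ is a function of $\theta_0$, so the second defining condition gives $\mathbb E|g_n|^2\ge\beta^2$. This is a contradiction. ∎
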